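\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\wlone}{$1$\textrm{-}\textsf{WL}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\oms}{\{\!\!\{}
\newcommand{\cms}{\}\!\!\}}
\newcommand{\xhdr}[1]{\medskip\noindent{\bfseries #1}\ }

\title{A Short Proof That Probabilistic Rewiring\\ Outperforms Uniform Edge Removal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Message-passing graph neural networks (MPNNs) cannot tell apart graphs that the $1$-dimensional Weisfeiler--Leman algorithm confuses. Removing a few sampled edges can lift this limitation. Qian et al.\ showed that, on suitable pairs of graphs, removing $k$ edges according to priors computed by an MPNN succeeds with probability at least $1-\varepsilon$, whereas uniform removal succeeds with probability at most $\varepsilon$. However, their proof uses several gadgets and obtains the priors from approximation theorems for neural networks. Here, we give a half-page proof that needs no auxiliary result. We compare one long cycle with $k+1$ triangles, pad both with isolated edges, and use priors that are affine in the node degrees. In addition, we cover node removal and connected graphs, and we give a self-contained proof of the companion theorem on preserving isomorphism.
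\end{abstract}

\section{Introduction}

Molecules, social networks, and many optimization problems are naturally modeled as graphs, and \emph{message-passing graph neural networks} (MPNNs) are the standard tool for learning from such data \citep{Gil17}. However, an MPNN returns the same output on any two graphs that the \emph{$1$-dimensional Weisfeiler--Leman algorithm} (\wlone) does not distinguish \citep{Mor19,Xu19}.

One remedy is to perturb the input. \citet{Pap21} drop nodes at random, while \citet{Qia24a} introduced \emph{probabilistically rewired MPNNs} (PR-MPNNs), in which an upstream network decides which edges are likely to change. The main theorem of the latter work, its Theorem~4.3, justifies the additional network: the gap between its success probability and that of uniform sampling can be arbitrarily close to one.

The original proof uses different gadgets for removing one edge and for removing several, and examines the components that the removal creates. The priors come from an approximation lemma for edge colorings, which builds on the simulation of the \wlone{} by MPNNs \citep{Mor19} and on the universal approximation theorem \citep{Les93}. An estimate from the proof of another theorem then forces all sampled edges, in both graphs, into a prescribed color class.

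\xhdr{Present work} We prove the same theorem, for all $k$ and $\varepsilon$, from one observation: \emph{removing a single edge destroys a cycle, but removing $k$ edges cannot destroy $k+1$ disjoint triangles.} Consequently, only one sampled edge in one of the two graphs has to be well placed. There is no case distinction on $k$, and the shapes of the resulting pieces are irrelevant. Moreover, the useful edges are recognizable from their endpoints' degrees, so we write the priors down instead of approximating them. We also treat node removal and connected graphs. Finally, we reprove the other theorem of \citet{Qia24a}, their Theorem~4.1 on isomorphic inputs, including the fact about random graphs that they cite. Both theorems keep their original numbers.

\emph{Overall, the advantage of learned over uniform sampling already appears for a one-layer upstream model on graphs of maximum degree two.}

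\subsection{Related Work}

\xhdr{Probabilistic rewiring} The closest work is \citet{Qia24a}, which contains the only earlier proof of Theorem~\ref{thm:main} known to us. We keep two of its ideas, namely, diluting the uniform sampler with many uninformative edges and using one high and one low prior. Its gadgets for $k>1$ also consist of $k+1$ repeated pieces. Our contribution is the forest-versus-triangle argument, together with the explicit priors it permits. \citet{Qia24b} transfer the framework to virtual nodes, where they obtain preservation of isomorphism and separation with positive probability.

\xhdr{Random and learned perturbations} Dropping edges at random was proposed as a regularizer by \citet{Ron20}. A long cycle and a union of short cycles form the textbook example on which the \wlone{} fails. \citet{Pap21} observed that dropping a node tells an $8$-cycle from two $4$-cycles, and they also consider cycles joined to a common hub. \citet{Ner26} use the $6$-cycle and two triangles as building blocks in lower bounds for random node features. \citet{Bev24} prove a gap between learned and uniform node marking on unions of regular graphs. However, their selection network is more expressive than an MPNN, so their result does not give the theorem considered here.

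\xhdr{Random graphs} \citet{Bab80} showed that the \wlone{} assigns distinct colors to all nodes of almost every graph. The multisets of neighbor degrees were studied further by, e.g., \citet{Cza08} and \citet{Joh22}, and Proposition~\ref{prop:profiles} is a known fact. Our proof of it is a pared-down instance of a standard method: expose the neighborhoods of two nodes and then use binomial anti-concentration; see, e.g., \citet{Ver23}.

\section{Background}\label{sec:background}

We first fix notation and recall the definitions.

\xhdr{Notations} Graphs are finite, simple, undirected, and carry no node labels. We write $[n]\coloneqq\{1,\dots,n\}$, denote multisets by $\oms\dots\cms$, and let $N(v)$ and $\deg(v)$ be the neighborhood and degree of a node $v$. Further, $C_s$ and $K_s$ are the cycle and the complete graph on $s$ nodes, $G+H$ is a disjoint union, and $tG$ consists of $t$ disjoint copies of $G$.

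\xhdr{$1$-dimensional Weisfeiler--Leman algorithm} To compare $G$ and $H$, the \wlone{} starts by giving all nodes of $G+H$ the same color. Each round recolors every node by the pair of its own color and the multiset of its neighbors' colors. When no color class splits any more, the coloring is \emph{stable}, i.e., equally colored nodes see the same multiset of colors among their neighbors. If every stable color occurs equally often in $G$ and in $H$, the graphs have \emph{identical stable colorings}. Otherwise, the \wlone{} \emph{distinguishes} them. A coloring of a graph is \emph{discrete} if no color occurs twice.

The first round colors the nodes by degree. Hence, if the degree of a node of $G+H$ determines the multiset of its neighbors' degrees, then the stable colors are just the degrees. This is the case whenever all components are regular.

\xhdr{Message-passing graph neural networks} An MPNN starts from the features $\mathbf h^{(0)}_v\coloneqq1$ and, in layer $i$, computes
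\[
\mathbf h_v^{(i)}\coloneqq\mathsf{UPD}^{(i)}\Bigl(\mathbf h_v^{(i-1)},\mathsf{AGG}^{(i)}\bigl(\oms\mathbf h_u^{(i-1)}\mid u\in N(v)\cms\bigr)\Bigr).
\]
We only use sum aggregation. In particular, one layer computes $\deg(v)$. A vector-valued function $f$ on graphs of a given order is \emph{permutation-invariant} if it agrees on isomorphic graphs. It is \emph{\wlone-equivalent} if $f(G)\neq f(H)$ holds precisely when the \wlone{} distinguishes $G$ and $H$.

\section{Probabilistically Rewired MPNNs}

Here, we recall the edge-removal model analyzed by \citet{Qia24a}. An \emph{upstream model} runs an MPNN on $G$ and maps the features of the endpoints of each edge $e$ to a \emph{prior} $\theta_e\in\mathbb R$. Each edge is selected independently with probability $\operatorname{sigmoid}(\theta_e)$, conditioned on selecting exactly $k$ edges \citep{Ahm23}, where $1\leq k\leq|E(G)|$. The odds of selecting $e$ are $\exp(\theta_e)$, which we call its \emph{weight}. Thus, a set $S\subseteq E(G)$ of size $k$ is drawn with probability
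\begin{equation}\label{eq:pmf}
p_{(\btheta,k)}(S)=\frac{w(S)}{\sum_{T\subseteq E(G),\,|T|=k}w(T)},
\qquad\text{where}\quad w(S)\coloneqq\prod_{e\in S}\exp(\theta_e).
\end{equation}
The \emph{downstream model} $f$ receives the graph $\bar G\coloneqq G-S$. Constant priors give \emph{uniform removal} of $k$ edges. Node removal is defined in the same way, with one prior per node.

\section{Expressive Power of Probabilistically Rewired MPNNs}

Following \citet{Qia24a}, a sampling scheme \emph{separates} $G$ and $H$ with probability $\rho$ with respect to $f$ if
\[
\Pr\bigl[f(\bar G)\neq f(\bar H)\bigr]=\rho,
\]
where $\bar G$ and $\bar H$ are drawn independently, using the same upstream model. Isomorphic graphs should rarely be separated, and the first theorem says that this is achievable on almost all graphs.

\begin{theorem}[{cf.\ \citealp[Theorem~4.1]{Qia24a}}]\label{thm:iso}
For each $n\geq2$, there is a set $\mathcal G_n$ containing a $1-\mathcal O(n^{-1/2})$ fraction of the graphs on $[n]$ with the following property. Given $\varepsilon\in(0,1)$, there is a two-layer upstream model such that, for all $G\in\mathcal G_n$, all $H$ isomorphic to $G$, all $1\leq k\leq|E(G)|$, and all permutation-invariant $f$, the distribution $p_{(\btheta,k)}$ separates $G$ and $H$ with probability at most $\varepsilon$.
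\end{theorem}

The set $\mathcal G_n$ is supplied by the following fact. We prove both statements in Appendix~\ref{app:proofs}.

\begin{proposition}\label{prop:profiles}
In a uniformly random graph on $[n]$, the multisets $D(v)\coloneqq\oms\deg(x)\mid x\in N(v)\cms$ are pairwise distinct with probability $1-\mathcal O(n^{-1/2})$.
\end{proposition}

We now turn to non-isomorphic graphs and to the main theorem, whose proof uses neither of the above results.

\begin{theorem}[{\citealp[Theorem~4.3]{Qia24a}}]\label{thm:main}
Let $\varepsilon\in(0,1)$ and let $k\geq1$ be an integer. There are non-isomorphic graphs $G$ and $H$ whose stable colorings are identical and non-discrete such that, with respect to every \wlone-equivalent function $f$,
\begin{enumerate}
\item[(1)] some distribution $p_{(\btheta,k)}$, with priors from a one-layer upstream model, separates them with probability at least $1-\varepsilon$;
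\item[(2)] uniform removal of $k$ edges separates them with probability at most $\varepsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $s\coloneqq3(k+1)$ and $t\coloneqq\lceil2ks/\varepsilon\rceil$, and set
\[
G\coloneqq C_s+tK_2
\qquad\text{and}\qquad
H\coloneqq(k+1)C_3+tK_2.
\]
Each graph has $s$ \emph{cycle edges} and $t$ \emph{isolated edges}. Only $H$ contains a triangle, so they are not isomorphic. All components are regular, so the stable colors are the degrees. Both graphs have $s$ nodes of degree two and $2t$ nodes of degree one, so the colorings are identical and non-discrete.

For (1), use the priors
\[
\theta_{uv}\coloneqq\tfrac12\bigl(\deg(u)+\deg(v)-2\bigr)\ln(t/\varepsilon),
\]
computed by one layer followed by an affine map. Cycle edges have weight $t/\varepsilon$, and isolated edges have weight $1$. The $k$-sets of isolated edges have total weight $\binom tk\leq t^k$, whereas a single $k$-set of cycle edges has weight $(t/\varepsilon)^k$. By \eqref{eq:pmf}, the sample from $G$ therefore contains a cycle edge with probability at least $1-\varepsilon^k\geq1-\varepsilon$. In this event, $\bar G$ is a forest.

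Whichever $k$ edges are removed from $H$, one of its $k+1$ triangles survives as a component of $\bar H$. By symmetry, its three nodes share a stable color $c$ in $\bar G+\bar H$. By stability, every node of color $c$ has two neighbors of color $c$. However, every non-empty set of nodes in a forest contains a node with at most one neighbor in that set. Hence, $c$ does not occur in $\bar G$, and $f(\bar G)\neq f(\bar H)$.

For (2), the expected total number of cycle edges in the two uniform samples is $2ks/(s+t)\leq\varepsilon$. Thus, with probability at least $1-\varepsilon$, only isolated edges are removed. Then all components are still regular, and both graphs have $s$, $2(t-k)$, and $2k$ nodes of degree two, one, and zero, respectively. Hence, their stable colorings are identical, and $f(\bar G)=f(\bar H)$.
\end{proof}

The priors do not depend on $f$, and the graphs have $\mathcal O(k^2/\varepsilon)$ nodes. Moreover, one sample identifies the input: $\bar H$ always contains a cycle, while $\bar G$ does so with probability at most $\varepsilon^k$.

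\xhdr{Node removal} In their appendix, \citet{Qia24a} also treat the removal of $k$ nodes, using further gadgets. The above proof covers this case as well. Replace $tK_2$ by $tK_1$ and use $\theta_v\coloneqq\frac12\deg(v)\ln(t/\varepsilon)$. Each graph now has $s$ cycle nodes of weight $t/\varepsilon$ and $t$ isolated nodes of weight $1$, so both probability estimates are unchanged. Removing a cycle node turns $G$ into a forest, and removing any $k$ nodes spares a triangle of $H$. Removing only isolated nodes leaves regular components, with $s$ nodes of degree two and $t-k$ nodes of degree zero in each graph.

\medskip
Finally, although the theorem does not ask for connected graphs, adding a hub provides them; see Appendix~\ref{app:proofs}.

\begin{proposition}\label{prop:connected}
In Theorem~\ref{thm:main}, the graphs can be chosen to be connected, with the same pair serving for both edge removal and node removal.
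\end{proposition}

\section{Conclusion}

Here, we derived the gap between probabilistic rewiring and uniform edge removal from the fact that the \wlone{} tells a forest from a graph with a triangle component. One construction handles every $k$, and explicit priors replace the approximation results of the original proof. The argument extends to node removal and connected graphs, and explicit priors also suffice for preserving isomorphism. Like the original theorems, these results concern what an upstream model can express. They do not address whether training finds such priors.

\begin{thebibliography}{99}

\bibitem[Ahmed et~al.(2023)]{Ahm23}
K.~Ahmed, Z.~Zeng, M.~Niepert, and G.~Van~den Broeck.
SIMPLE: A gradient estimator for $k$-subset sampling. In \emph{ICLR}, 2023.

\bibitem[Babai et~al.(1980)]{Bab80}
L.~Babai, P.~Erd\H{o}s, and S.~M. Selkow.
Random graph isomorphism. \emph{SIAM Journal on Computing}, 9:628--635, 1980.

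\bibitem[Bevilacqua et~al.(2024)]{Bev24}
B.~Bevilacqua, M.~Eliasof, E.~Meirom, B.~Ribeiro, and H.~Maron.
Efficient subgraph GNNs by learning effective selection policies. In \emph{ICLR}, 2024. arXiv:2310.20082.

\bibitem[Czajka and Pandurangan(2008)]{Cza08}
T.~Czajka and G.~Pandurangan.
Improved random graph isomorphism. \emph{Journal of Discrete Algorithms}, 6:85--92, 2008.

\bibitem[Gilmer et~al.(2017)]{Gil17}
J.~Gilmer, S.~S. Schoenholz, P.~F. Riley, O.~Vinyals, and G.~E. Dahl.
Neural message passing for quantum chemistry. In \emph{ICML}, 2017.

\bibitem[Johnston et~al.(2022)]{Joh22}
T.~Johnston, G.~Kronenberg, A.~Roberts, and A.~Scott.
Shotgun assembly of random graphs. arXiv:2211.14218, 2022.

\bibitem[Leshno et~al.(1993)]{Les93}
M.~Leshno, V.~Ya. Lin, A.~Pinkus, and S.~Schocken.
Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. \emph{Neural Networks}, 6:861--867, 1993.

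\bibitem[Morris et~al.(2019)]{Mor19}
C.~Morris, M.~Ritzert, M.~Fey, W.~L. Hamilton, J.~E. Lenssen, G.~Rattan, and M.~Grohe.
Weisfeiler and Leman go neural: Higher-order graph neural networks. In \emph{AAAI}, 2019.

\bibitem[Nerem et~al.(2026)]{Ner26}
R.~R. Nerem, M.~Black, A.~Vasileiou, C.~Morris, and Y.~Wang.
The expressive power of random-feature MPNNs across graph sizes. arXiv:2610.12809, 2026.

\bibitem[Papp et~al.(2021)]{Pap21}
P.~A. Papp, K.~Martinkus, L.~Faber, and R.~Wattenhofer.
DropGNN: Random dropouts increase the expressiveness of graph neural networks. In \emph{NeurIPS}, 2021. arXiv:2111.06283.

\bibitem[Qian et~al.(2024a)]{Qia24a}
C.~Qian, A.~Manolache, K.~Ahmed, Z.~Zeng, G.~Van~den Broeck, M.~Niepert, and C.~Morris.
Probabilistically rewired message-passing neural networks. In \emph{ICLR}, 2024. arXiv:2310.02156.

\bibitem[Qian et~al.(2024b)]{Qia24b}
C.~Qian, A.~Manolache, C.~Morris, and M.~Niepert.
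Probabilistic graph rewiring via virtual nodes. In \emph{NeurIPS}, 2024. arXiv:2405.17311.

\bibitem[Rong et~al.(2020)]{Ron20}
Y.~Rong, W.~Huang, T.~Xu, and J.~Huang.
DropEdge: Towards deep graph convolutional networks on node classification. In \emph{ICLR}, 2020.

\bibitem[Verbitsky and Zhukovskii(2023)]{Ver23}
O.~Verbitsky and M.~Zhukovskii.
Canonization of a random graph by two matrix-vector multiplications. In \emph{ESA}, 2023. arXiv:2312.03686.

\bibitem[Xu et~al.(2019)]{Xu19}
K.~Xu, W.~Hu, J.~Leskovec, and S.~Jegelka.
How powerful are graph neural networks? In \emph{ICLR}, 2019.

\end{thebibliography}

\appendix

\section{Missing proofs}\label{app:proofs}

Here, we prove the three remaining statements. None of them is needed for Theorem~\ref{thm:main}. We begin with the fact about random graphs, where the idea is to leave just five entries of $D(u)$ undetermined.

\begin{proof}[Proof of Proposition~\ref{prop:profiles}]
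Assume $n\geq40$, fix nodes $u\neq v$, and reveal all adjacencies involving $u$ or $v$. Among the other $n-2$ nodes, let $A$ be the set of those adjacent to $u$ but not to $v$, and let $B$ be the set of those adjacent to neither. Each of $|A|$ and $|B|$ is distributed as $X\sim\operatorname{Bin}(n-2,1/4)$. By Markov's inequality,
\[
\Pr[X<n/8]\leq2^{n/8}\,\mathbb E\bigl[2^{-X}\bigr]=2^{n/8}(7/8)^{n-2}=\mathcal O(0.96^n).
\]
Suppose that $|A|,|B|\geq n/8$, and let $a_1,\dots,a_5$ be the first five nodes of $A$. Reveal all further adjacencies except those between $\{a_1,\dots,a_5\}$ and $B$. This determines $D(v)$, and it determines all entries of $D(u)$ other than $\deg(a_1),\dots,\deg(a_5)$. Hence, at most one multiset of these five degrees, and so at most $5!$ ordered tuples, can give $D(u)=D(v)$.

Conditioned on what has been revealed, the five degrees are independent, and each is a constant plus a $\operatorname{Bin}(|B|,1/2)$ variable. By the standard bound $\binom bj2^{-b}\leq b^{-1/2}$, each tuple has probability at most $|B|^{-5/2}$. Summing over all pairs $u,v$, the probability that two of the multisets coincide is at most
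\[
\binom n2\Bigl(5!\,(8/n)^{5/2}+\mathcal O(0.96^n)\Bigr)=\mathcal O(n^{-1/2}).\qedhere
\]
\end{proof}

Next, we turn these multisets into priors, using the positional encoding of multisets familiar from \citet{Xu19}.

\begin{proof}[Proof of Theorem~\ref{thm:iso}]
Let $\mathcal G_n$ consist of the graphs on $[n]$ whose multisets $D(v)$ are pairwise distinct. It has the required size by Proposition~\ref{prop:profiles}. Set $\lambda\coloneqq n^2+\ln(2/\varepsilon)$ and
\[
h_v\coloneqq\sum_{x\in N(v)}n^{\deg(x)},
\qquad
\theta_{uv}\coloneqq\lambda\bigl(2^{h_u}+2^{h_v}\bigr).
\]
These priors are computed by two layers with the updates $y\mapsto n^y$ and $y\mapsto2^y$, followed by a linear map.

Let $G\in\mathcal G_n$. The multiplicities in $D(v)$ are smaller than $n$, so they are the base-$n$ digits of $h_v$. Hence, the integers $h_v$ are pairwise distinct. By uniqueness of binary expansions, the priors are distinct integer multiples of $\lambda$. Let $S_G$ be the set of the $k$ edges with the largest priors. Every other $k$-set has weight at most $e^{-\lambda}w(S_G)$, and there are at most $2^{n^2}$ such sets. By \eqref{eq:pmf}, the sample differs from $S_G$ with probability at most $2^{n^2}e^{-\lambda}\leq\varepsilon/2$.

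The same holds for $H$, and an isomorphism from $G$ to $H$ preserves the priors, so it maps $S_G$ to $S_H$. Thus, with probability at least $1-\varepsilon$, the graphs $\bar G$ and $\bar H$ are isomorphic, and $f(\bar G)=f(\bar H)$.
\end{proof}

We made no attempt to keep these priors small. If the updates are required to be ReLU networks, note that only finitely many arguments occur on graphs of order $n$. Piecewise linear interpolation, which takes one hidden layer, then reproduces the updates exactly. The same remark applies to the functions of degrees in the last proof.

\begin{proof}[Proof of Proposition~\ref{prop:connected}]
Let $s\coloneqq3(k+1)$ and $t\coloneqq\lceil4ks/\varepsilon\rceil$. Obtain $G$ from $C_s+tK_1$, and $H$ from $(k+1)C_3+tK_1$, by adding a \emph{hub} adjacent to all other nodes. We call the original cycles the \emph{rim}. Both graphs are connected, and only $H$ contains $K_4$. Leaves have degree $1$, rim nodes have degree $3$, and the hub has degree $s+t$. The degree of a node determines the multiset of its neighbors' degrees, and the degree counts of the two graphs agree. Hence, the stable colorings are identical and non-discrete. The same reasoning applies after removing $k$ leaves from each graph, or $k$ pendant edges from each graph.

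For (2), each graph has at most $2s$ non-leaves and at most $2s$ non-pendant edges. Hence, for either kind of removal, the two uniform samples contain at most $4ks/t\leq\varepsilon$ such objects in expectation. If they contain none, then $f(\bar G)=f(\bar H)$ by the previous paragraph.

For (1), give prior $\lambda$ to the rim edges, recognized by $\deg(u)+\deg(v)=6$, or to the rim nodes, recognized by $\deg(v)=3$. Give prior $0$ to all others, and choose $\lambda$ such that $2^{2s+t}e^{-\lambda}=\varepsilon/2$. A $k$-set inside the rim has weight $e^{\lambda k}$, while each of the at most $2^{2s+t}$ other $k$-sets has weight at most $e^{\lambda(k-1)}$. Thus, both samples lie in the rim with probability at least $1-\varepsilon$.

In this event, $\bar G$ without its hub is a forest, and $\bar H$ retains a rim triangle together with its three edges to the hub. By symmetry, the nodes of this triangle share a stable color $c$. Every node of color $c$ therefore has degree $3$ and at least two neighbors of color $c$. The hub of $\bar G$ has degree at least $t>3$, so all nodes of color $c$ in $\bar G$ lie in the forest. As before, there can be none, and $f(\bar G)\neq f(\bar H)$.
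\end{proof}

\end{document}
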